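# Sharp Regret for UFH-Based Anti-Jamming Communication with Many Channels and Long Horizons

Claude

*Autonomous unpublished manuscript*

***Abstract*—In uncoordinated frequency hopping (UFH), a receiver listens on $k$ of $n$ channels, and at most $s$ channels carry an unjammed packet in any timeslot. Wang, Xu, Ren and Li bounded the receiver's high-probability regret over $T$ timeslots by $6k\sqrt{Tn\ln n}$. Later work achieved $O(\sqrt{knT\ln(n/\delta)})$ with probability $1-\delta$. We determine the optimal bound, including its leading constant, against adaptive adversaries restricted only by $s$. If $n/\max\{k,s\}$ and $1/\delta$ are large, and $T$ is large in terms of all other parameters, the minimax regret at confidence $1-\delta$ is within a factor $1\pm\varepsilon$ of**

$$\sqrt{2sT}\left(\sqrt{k\ln\frac{n}{\max\{k,s\}}}+\sqrt{k\ln\frac nk+\ln\frac1\delta}\right).$$

**The upper bound follows from an explicit guarantee for every $T\ge n$. The lower bound uses an adversary that correlates the packets the receiver misses with those it will receive later, while keeping its observations unpredictable.**

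***Index Terms*—Anti-jamming, uncoordinated frequency hopping, multi-armed bandits, sparse gains, minimax regret.**

## I. Introduction

Frequency hopping protects a wireless link from jamming when both ends know the hopping sequence. Uncoordinated frequency hopping [2] removes the need for this secret. The two ends hop independently, and a packet is delivered when they meet on an unjammed channel. The receiver must then learn where to listen.

Wang, Xu, Ren and Li [1] modeled this task as a non-stochastic bandit problem with $k$ plays. Their main theorem bounds the regret by $6k\sqrt{Tn\ln n}$ with high probability, even when the channel states are chosen adaptively. Vural *et al.* [5] improved the bound to $O(\sqrt{knT\ln(n/\delta)})$.

Neither result uses the fact that few channels carry a packet at any time. For one play, Bubeck, Cohen and Li [7] showed that such sparsity gives pseudo-regret $O(\sqrt{sT\ln n}+n\ln T)$. Pseudo-regret, however, does not control the realized regret against an adaptive jammer. To our knowledge, the leading constant of the realized regret with sparse gains was not known even for $k=s=1$.

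Our contributions are as follows.

1. We give a hopping algorithm with an explicit high-probability guarantee for all $k$, $s$, $\delta$ and $T\ge n$ (Theorem 1). Its $\sqrt T$ term depends on $n$ only logarithmically. The remaining term is $n$ times logarithmic factors.

2. We show that its leading constant is asymptotically optimal when $T\to\infty$ first, and then $n/\max\{k,s\}\to\infty$ and $\delta\to0$ (Theorem 2 and Corollary 3). No other relation among $k$, $s$ and $\delta$ is needed. For fixed $k,s$ and $\ln(1/\delta)=o(\ln n)$, the optimal replacement for $6k\sqrt{Tn\ln n}$ in this limit is $2\sqrt{2ksT\ln n}$.

**Organization.** Section II gives the model. Section III presents the algorithm, and Section IV proves the matching lower bound. Section V discusses related work and Section VI concludes. Appendix A proves Theorem 1.

## II. Network Models and Problem Formulation

### A. System Model

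There are $n$ channels and $T$ timeslots. In slot $t$, the gain $g_{f,t}\in\{0,1\}$ indicates whether channel $f$ carries an unjammed packet. The receiver selects a set $I_t$ of $k$ channels, where $1\le k<n$, and observes $g_{f,t}$ for $f\in I_t$. Our $k$ is the $k_r$ of [1].

A receiver strategy specifies the distribution of $I_t$ given the receiver's earlier choices and observations. We write $p_{f,t}$ for the resulting conditional probability that $f\in I_t$.

### B. Attack Model

If the sender uses $k_s$ channels and the jammer blocks $k_j$, then $g_t$ has at most $s=\min\{k_s,n-k_j\}$ ones. As in Theorem 1 of [1], we treat their joint decision as one adversary.

An *$s$-sparse adaptive adversary*, for $1\le s\le n$, chooses any $g_t\in\{0,1\}^n$ with at most $s$ ones. It knows the receiver's strategy and $I_1,\dots,I_{t-1}$, and it may randomize. Given the past, $g_t$ and $I_t$ are independent.

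**Discussion.** Our upper bound covers every sender and jammer considered in [1]. Our lower bound concerns the whole class just defined. We do not claim it for smaller classes, such as those in which the sender is known to hop uniformly.

### C. Problem Formulation

For each of the $N=\binom nk$ sets $S$ of size $k$, define

$$G_S=\sum_{t\le T}\sum_{f\in S}g_{f,t},\qquad \widehat G=\sum_{t\le T}\sum_{f\in I_t}g_{f,t},\qquad R_T=\max_SG_S-\widehat G .$$

The *minimax regret* $R_T^*=R^*_T(n,k,s,\delta)$ is the infimum of all $r\ge0$ for which some receiver ensures $\mathbb P(R_T>r)\le\delta$ against every $s$-sparse adaptive adversary. Throughout,

$$H=k\ln\frac n{\max\{k,s\}},\qquad A=k\ln\frac nk+\ln\frac1\delta,\qquad V=\sqrt{2sT}\,(\sqrt H+\sqrt A).$$

### D. Standard Tools

*Dependent rounding* [11]. Let $p\in[0,1]^n$ have an integer sum. One can sample a set $I$ of that size, with marginals $p$, such that every set $S$ satisfies

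$$\mathbb P(S\subseteq I)\le\prod_{f\in S}p_f,\qquad \mathbb P(S\cap I=\emptyset)\le\prod_{f\in S}(1-p_f).$$

Expanding products shows that, whenever the numbers $v_f$ are all nonnegative or all nonpositive,

$$\mathbb E\exp\Big(\sum_{f\in I}v_f\Big)\le\prod_f(1-p_f+p_fe^{v_f}).\tag{1}$$

*Freedman's inequality* [12]. Consider a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$. It exceeds $\sqrt{2vx}+2bx/3$ with probability at most $e^{-x}$.

## III. The Proposed Approach

### A. Solution Overview

The receiver keeps an optimistic score for each channel and chooses its listening probabilities by regularized maximization. It pays once for following the best scores and once for the error in those scores. These costs give the two square roots in $V$.

Uniform exploration at the usual rate would cost order $\sqrt{nT}$. We avoid it with a logarithmic barrier, as in [7], and with a bonus whenever a listening probability reaches a new dyadic low, following the idea of [10]. The logarithmic gain estimate is adapted from [9]. Our regularizer is flatter than entropy at large probabilities, which reduces $\ln(n/k)$ to about $\ln(n/\max\{k,s\})$ in the first cost.

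### B. An MAB-based Algorithm for Sparse Gains

Fix $\varepsilon\in(0,1/2]$ and set

$$\ell=\lceil\log_2T\rceil,\quad L=\ln\frac{3n\ell}\delta,\quad H'=k\ln\frac{e(n+\varepsilon s)}{k+\varepsilon s},\quad A'=\ln\frac{3N}\delta,$$

$$\eta=\frac{\sqrt{2H'/(sT)}}{(1+\varepsilon)^3},\quad \beta=\frac{\sqrt{2A'/(sT)}}{(1+\varepsilon)^3},\quad a=\frac k{\varepsilon s},\quad c=\frac{7L}{\varepsilon^2}.$$

Define

$$h(q)=q\ln(1+a/q)+a\ln(1+q/a),\qquad F(q)=h(q)/\eta+c\ln(Tq),$$

and let $\mathcal P=\{p\in[1/T,1]^n:\sum_fp_f=k\}$.

**Algorithm 1.** Start with $X_{f,0}=B_{f,0}=0$. In each slot $t$:

1. Let $p_t$ maximize $\sum_f\big(p_fX_{f,t-1}+F(p_f)\big)$ over $\mathcal P$.
2. Draw $I_t$ from $p_t$ by dependent rounding. Put $Z_{f,t}=g_{f,t}\mathbf 1\{f\in I_t\}$.
3. With $y_{f,t}=\min\{\beta/p_{f,t},\varepsilon\}$, compute
$$\tilde g_{f,t}=Z_{f,t}\,\frac{-\ln(1-y_{f,t})}{p_{f,t}\,y_{f,t}} .$$
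4. Let $j\ge1$ be the least integer with $2^{-j}\le\min_{t'\le t}p_{f,t'}$. Set $B_{f,t}=2^jL/\varepsilon$ and $X_{f,t}=B_{f,t}+\sum_{t'\le t}\tilde g_{f,t'}$.

Step 1 is a separable concave program with one coupling constraint. The algorithm stores $O(n)$ numbers.

**Theorem 1:** Let $T\ge n$, $\delta\in(0,1)$ and $\varepsilon\in(0,1/2]$. Against every $s$-sparse adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies

$$R_T\le(1+\varepsilon)^3\sqrt{2sT}\,\big(\sqrt{H'}+\sqrt{A'}\big)+\frac{7nL\ell}{\varepsilon^2}.$$

*Proof:* See Appendix A. ∎

## IV. Performance Analysis

**Theorem 2:** For every $\varepsilon>0$ there is $K$ with the following property. If $n\ge K\max\{k,s\}$ and $0<\delta\le1/K$, then $R_T^*\ge(1-\varepsilon)V$ for all $T\ge T_0(n,k,s,\delta,\varepsilon)$.

**Corollary 3:** Under the same conditions, with suitable $K$ and $T_0$,

$$(1-\varepsilon)V\le R_T^*\le(1+\varepsilon)V.$$

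*Proof:* Apply Theorem 1 with a small parameter $\varepsilon'$. We have $H'\le H+k\ln(2e/\varepsilon')$, $A'\le A+k+\ln3$ and $A\ge H\ge k\ln K$. The additive term is $o(\sqrt T)$. ∎

We now prove Theorem 2. The adversary keeps martingale weights on the channels and penalizes a receiver that strays from them. It drops channels whose weight reaches zero, so its $s$ packets are spread over fewer and fewer channels. Packet rates depend on a private forecast of the receiver's future observations.

### A. Parameters and a Private Forecast

Fix an integer $M\ge20$, and let $\bar\Phi$ be the standard normal tail function. Choose an integer $d_0\ge M^4$ such that

$$\bar\Phi^{-1}(v)\ge(1-1/M)\sqrt{2\ln(1/v)}\qquad\text{for }0<v\le1/d_0.\tag{2}$$

Put $d=d_0\lceil s/k\rceil$, $m_0=kd$ and $\Lambda=\ln(n/m_0)$. Since $d_0\max\{k,s\}\le m_0\le2d_0\max\{k,s\}$, we can choose $K$, depending only on $M$, so that

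$$\Lambda\ge M^2,\qquad(1-1/M)H\le k\Lambda\le H,\qquad\delta\le M^{-2}.$$

Define $\phi\in(0,\pi/4)$ by $\cos2\phi=\sqrt{H/A}$. Then

$$(1+\cos2\phi)\sqrt H+\sin2\phi\,\sqrt{A-H}=\sqrt H+\sqrt A.\tag{3}$$

From now on only $T$ varies, and $T$ is large. Constants $C$ and the symbols $O$, $o$, $o_P$ may depend on $n,k,s,\delta,M$, but are uniform over receivers. We write $x\gtrsim y$ if $x\ge(1-C_0/M)y$ for large $T$, where $C_0$ is an *absolute* constant.

A *tape* is an i.i.d. sequence $(\xi_j,\omega_j)_{j\ge1}$, where $\xi_j$ is Bernoulli$(1/M)$ and $\omega_j$ is an independent standard normal variable. For $\rho\in(0,1)$ put $\theta=\sqrt{1-\rho^2}$, $\sigma=\sqrt{M-1}/M$ and

$$u_j=\frac{\xi_j-1/M}\sigma,\qquad\zeta_j=u_j\cos\phi+\omega_j\sin\phi,\qquad x_j=\theta\sum_{i\ge0}\rho^i\zeta_{j+i}.$$

Each of these variables has mean zero and variance one. The *state* $x_j$ is independent of the entries before $j$, and $x_j=\theta\zeta_j+\rho x_{j+1}$. Define the forecast $\psi(x)=\mathbb E[u_1\mid x_1=x]$.

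**Lemma 4:** As $\theta\to0$, we have $\|\psi(x_1)\|_4=O(\theta)$ and $\mathbb E|\psi(x_1)-\theta x_1\cos\phi|=o(\theta)$.

*Proof:* Write $x_1=\theta u_1\cos\phi+x'+\omega^*\sin\phi$, where $x'=\theta\cos\phi\sum_{i\ge1}\rho^iu_{1+i}$ and $\omega^*$ is standard normal. The three terms are independent.

Given $(x_1,x')$, the log-odds of $\xi_1$ differ from their prior value by at most $C\theta(1+|\omega^*|)$. Hence $|\mathbb E[u_1\mid x_1,x']|\le C\theta(1+|\omega^*|)$. Conditional Jensen gives the first claim.

By the Lindeberg theorem, $x'$ converges in law to $\mathcal N(0,\cos^2\phi)$. Let $\varphi_\theta$ be the density of $x'+\omega^*\sin\phi$. It is a convolution with a fixed Gaussian, so $\varphi_\theta''$ is uniformly bounded, and $\varphi_\theta$ and $\varphi_\theta'$ converge locally uniformly to the standard normal density and its derivative. Bayes' rule gives

$$\psi(x)=\frac{\mathbb E[u_1\varphi_\theta(x-\theta u_1\cos\phi)]}{\mathbb E[\varphi_\theta(x-\theta u_1\cos\phi)]}.$$

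Thus $\psi(x)/\theta\to x\cos\phi$ locally uniformly. Both $x_1$ and $\psi(x_1)/\theta$ are bounded in $L^2$, so the second claim follows by tightness and uniform integrability. ∎

By letting $\theta\sqrt T$ grow slowly enough, we can fix $\theta=\theta_T$ with

$$\theta\sqrt T\to\infty,\qquad\theta\le T^{-1/3},\qquad T\,\mathbb E|\psi(x_1)-\theta x_1\cos\phi|=o(\sqrt T).\tag{4}$$

### B. The Adversary

Fix a receiver that ensures $\mathbb P(R_T>r)\le\delta$ against all $s$-sparse adaptive adversaries. We may assume $0\le r\le V$.

**Weights.** Call $m_0$ channels *reserves* and the others *candidates*. Each candidate starts with weight

$$\pi_f=\gamma:=\frac{(1-1/M)k}{n-m_0},$$

and we put $z_f=\pi_f+\gamma$. A candidate is *dropped* if $\pi_f=0$, *parked* if $\pi_f\ge1/(2d)$, and *live* otherwise. The reserves share the remaining weight equally, so that $\sum_f\pi_f=k$ at all times. Every channel that is not dropped is *served*.

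Choose a step size $\lambda$ such that $\gamma$ is an integer multiple of $\lambda/\sqrt{M-1}$ and

$$\lambda^2=(1+o(1))\,\frac{2(1-5/M)k\Lambda}{sMT}.\tag{5}$$

Weights will move by steps $\lambda u_j$, so they cannot jump below zero. For each candidate $f$ and each packet $b\in\{1,\dots,s\}$, take an independent tape $(b,f)$.

**Correction slots.** Suppose $p_{f,t}>z_f$ for some live $f$. Since $\pi$ and $p_t$ both sum to $k$, some channel $f'$ has $\pi_{f'}-p_{f',t}\ge\gamma/n$. The adversary places one packet on the first such $f'$ and does nothing else.

**Masked slots.** In every other slot, let $m\ge m_0$ be the number of served channels, and put

$$\alpha=\frac{M-1}m,\qquad\alpha'=\frac Mm\Big(1-\frac\alpha M\Big)^{s-1}.$$

Then $k\alpha<1$ and $\alpha\le\alpha'\le M/m$, because $m\ge M\max\{k,s\}$.

For live $f$, let $q_{b,f}=1/M+\sigma\psi(x)$, where $x$ is the state at the first unread position of tape $(b,f)$. Let $q_{b,f}=1/M$ for the other served channels and $q_{b,f}=0$ for dropped ones.

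We first describe the slot as if $I_t$ were known. Lemma 5 removes this assumption.

1. For each packet $b$ independently, select at most one served channel of $I_t$, each with probability $\alpha$. If the selected channel $f$ is live, read the next entry of tape $(b,f)$. If it is not live, draw a fresh Bernoulli$(1/M)$ bit. The packet lands on $f$ if the bit is 1.
2. A packet $b$ that has not landed lands on $f\notin I_t$ with probability $\alpha q_{b,f}/(1-\alpha\sum_{f'\in I_t}q_{b,f'})$, and otherwise nowhere. Set $g_{f,t}=1$ exactly when some packet lands on $f$.
3. Read each live tape $(b,f)$ not read in Step 1 with probability $(\alpha'z_f-\alpha p_{f,t})/(1-\alpha p_{f,t})$. Its total probability of being read is then $\alpha'z_f$.
4. Process the reads in a fixed order. Each read of a tape of $f$ adds $\lambda u$ to $\pi_f$, provided $f$ is still live.

Step 4 ignores at most $s$ reads per channel in the whole game. Sums over reads omit these unless stated otherwise. In such a sum, $z$ denotes $z_f$ just before the read.

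**Public history.** Let $\mathcal H_t$ record the receiver's choices, the selections, which tapes were read, and all bits drawn or read up to slot $t$. It determines the receiver's observations and the weights. It does not record the variables $\omega$ or the outcomes of Step 2.

The public process is defined without reference to Step 2 or to the states. Consequently, all the variables $\omega$ are independent of the entire public history. At every public stopping time, the unread parts of the tapes are fresh independent tapes.

**Public regret.** In a masked slot, put $\mu_t=1-(1-\alpha/M)^s$. Let $\nu_{f,t}=\mu_t$ on served channels, $\nu_{f,t}=0$ elsewhere, and $\hat\nu_t=k\mu_t$. In a correction slot, let $\nu_t=g_t$ and $\hat\nu_t=p_{f',t}$.

With $c_0=(1-1/M)\sigma$, $c_1=c_0(1+\cos2\phi)$ and $c_2=c_0\sin2\phi$, define

$$P_{f,t}=\sum_{t'\le t}\nu_{f,t'}+c_1\sum_{\text{reads of }f\text{ up to }t}\frac uz,\qquad Q_t(S)=\sum_{f\in S}P_{f,t}-\sum_{t'\le t}\hat\nu_{t'}.$$

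**Stopping.** Let $\tau$ be the first slot after which one of the following holds, or $T$ if there is none:

- (a) $\max_SQ_t(S)>2V$;
- (b) there have been at least $T/d$ correction slots;
- (c) the total candidate weight differs from $(1-1/M)k$ by more than $k/(2M)$;
- (d) fewer than $Mm_0$ candidates are live.

After $\tau$, all gains are zero and no tape is read.

Weights move by $O(T^{-1/2})$ per slot. Hence, up to and including $\tau$, the total candidate weight lies in $[(1-2/M)k,k]$, at most $2m_0$ candidates are parked, and

$$0\le\pi_f\le1/d\ \text{ for all channels},\qquad\gamma\le z_f\le4\gamma e^\Lambda\ \text{ for candidates}.\tag{6}$$

**Lemma 5:** Some $s$-sparse adaptive adversary produces the process above, except on an event of probability $o(1)$.

*Proof:* Step 2 is well defined when all $q_{b,f}\le1/(M-1)$, since then $\alpha\sum_fq_{b,f}\le1$. By Lemma 4 and Markov's inequality, this condition ever fails with probability $O(T\theta^4)=o(1)$. If it fails, the adversary stops sending.

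Let $\mathcal F_t$ contain $\mathcal H_t$, the gains so far, the initial states, and the variables $\omega$ already read. The recursion for $x_j$ shows that $\mathcal F_t$ determines the current states, and carries no further information about the unread entries. Given $\mathcal F_{t-1}$, the next bits of the live tapes are therefore independent with means $q_{b,f}$.

Given $\mathcal F_{t-1}$ and $I_t$, the packets of a masked slot thus land independently, and packet $b$ lands on $f$ with probability $\alpha q_{b,f}$. This law does not depend on $I_t$. The adversary can draw the landings first and, after seeing $I_t$, draw the slot's remaining variables from their conditional law. ∎

### C. Decomposing the Regret

For each channel $f$ define

$$\Xi_f=\sum_{\text{reads of }f}\frac\omega z,\qquad U_f=\sum_{\text{reads of }f}\frac1{z^2}.$$

Given $\mathcal H_\tau$, the $\Xi_f$ are independent centered Gaussians with variances $U_f$.

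**Lemma 6:** With probability at least $1-4\delta$,

$$Q_\tau(S)+c_2\sum_{f\in S}\Xi_f\le r+V/M\qquad\text{for every }k\text{-set }S.\tag{7}$$

*Proof:* *Conditional means.* Let $\bar g_{f,t}=1-\prod_b(1-\alpha q_{b,f})$ in masked slots, and $\bar g_t=g_t$ in correction slots. This is the mean of $g_{f,t}$ given $\mathcal F_{t-1}$, until the exceptional event of Lemma 5 occurs. We claim that

$$\sum_{t\le\tau}\bar g_{f,t}=P_{f,\tau}+c_2\Xi_f+o_P(\sqrt T).\tag{8}$$

The difference $\bar g_{f,t}-\nu_{f,t}$ vanishes unless the slot is masked and $f$ is live. Write $\sum'$ for a sum over these slots. In each of them,

$$\bar g_{f,t}-\nu_{f,t}=c_0\alpha'\sum_b\psi_b+O\Big(\sum_b\psi_b^2\Big),$$

where $\psi_b$ is the current forecast of tape $(b,f)$. Given $\mathcal H_{t-1}$, each current state has the law of $x_1$. By Lemma 4 and (4), dropping the quadratic terms and replacing $\psi(x)$ by $\theta x\cos\phi$ costs $o_P(\sqrt T)$ in total.

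Fix one tape. Put $\iota=1-\rho$ and $y=x/\theta$, so that $\theta x=(1+\rho)\iota y$. By (4), $\iota T\to\infty$ and $\iota\le T^{-2/3}$.

Define a public variable $W$, initially zero. In each slot of $\sum'$, put $W^+=W+\iota\alpha'$. The new value of $W$ is $\rho W^+$ if the tape is read and $W^+$ otherwise. Since $y=\zeta+\rho y_{\rm new}$ at a read, telescoping gives

$$\sum\nolimits'\iota\alpha'y=\sum_{\text{reads}}W^+\zeta+W_{\rm end}\,y_{\rm end},\tag{9}$$

where a possible ignored read is included.

Let $D=W-1/z_f$. In a slot of $\sum'$, conditionally on $\mathcal H_{t-1}$:

- the increment of $W$ has mean $-\iota\alpha'z_fD+O(\iota^2)$ and square at most $C\iota^2(1+D^2)$;
- the increment of $1/z_f$ has mean $O(\lambda^2)$ and square $O(\lambda^2)$.

The product $\alpha'z_f$ is bounded below, and $\iota^2+\lambda^2=O(1/T)=o(\iota)$. The increment of $D^2$ therefore has conditional mean at most $-\iota D^2/C+C/T$. Summing gives

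$$\mathbb ED_{\rm end}^2=O(1),\qquad\mathbb E\sum\nolimits'D^2=O(1/\iota)=o(T).$$

It follows that the martingale $\sum_{\text{reads}}(W^+-1/z)\zeta$ has second moment $o(T)$. The unread tape is fresh, so $\mathbb E(W_{\rm end}y_{\rm end})^2=O(\theta^{-2})=o(T)$. An ignored read contributes $O(1)$ to the second moment of $\sum\zeta/z$.

Thus (9) equals $\sum_{\text{reads}}\zeta/z+o_P(\sqrt T)$. Now sum over the $s$ tapes of $f$, and use $\rho\to1$ and $2c_0\zeta\cos\phi=c_1u+c_2\omega$. This proves (8).

*Fluctuations.* In a masked slot, each packet lands in a given $k$-set with probability at most $k/m\le1/d$. Removing a packet changes the number of occupied channels of that set by at most one, and only if the packet landed there. By the Efron–Stein inequality, this number has conditional variance at most $s/d$.

Since $\ln(N/\delta)\le2A$, Freedman's inequality shows that, with probability at least $1-\delta-o(1)$,

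$$G_S\ge\sum_{f\in S}\sum_{t\le\tau}\bar g_{f,t}-2\sqrt{sTA/d}-O(1)\qquad\text{for all }S.$$

Given $\mathcal H_{t-1}$ and $I_t$, the receiver's gain in a masked slot has mean at most $k\mu_t$ and variance at most $s/d$. Given $\mathcal H_{t-1}$, its gain in a correction slot has mean $\hat\nu_t$ and variance at most one. By rule (b), the total variance is at most $2sT/d+1$. Hence, with probability at least $1-\delta-o(1)$,

$$\widehat G\le\sum_{t\le\tau}\hat\nu_t+2\sqrt{sTA/d}+O(1).$$

Combine these two bounds with (8) and $\mathbb P(R_T>r)\le\delta$. Since $4\sqrt{sTA/d}\le V/(2M)$, we obtain (7). ∎

### D. The Public and Hidden Contributions

Define

$$\Gamma=\sum_{\text{all reads}}\frac1z,\qquad Y_t=\sum_f\pi_{f,t}P_{f,t}-\sum_{t'\le t}\hat\nu_{t'},$$

where $\pi_{f,t}$ is the weight after slot $t$.

**Lemma 7:** We have $\mathbb E\Gamma\gtrsim sMT$ and $\mathbb EY_\tau\gtrsim(1+\cos2\phi)\sqrt{2sTH}$.

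*Proof:* The weight vector is a public martingale supported on served channels. In a masked slot, $\sum_f\pi_{f,t-1}\nu_{f,t}=\hat\nu_t$, and each read contributes the covariance $\lambda c_1/z$ to the drift of $Y$. A correction slot increases $Y$ by at least $\gamma/n$. If $J$ is the number of correction slots, then

$$\mathbb EY_\tau\ge\lambda c_1\mathbb E\Gamma+(\gamma/n)\,\mathbb EJ.\tag{10}$$

We next bound the probability of each stopping rule.

*Rule (a).* Take $S$ maximizing $Q_\tau(S)$. Given $\mathcal H_\tau$, the sum $\sum_{f\in S}\Xi_f$ is nonnegative with probability at least $1/2$. If (a) also holds, then (7) fails. So (a) has probability at most $8\delta$.

*Rule (b).* The vector $\pi_\tau$ is a convex combination of indicators of $k$-sets, so $Y_\tau\le\max_SQ_\tau(S)\le2V+O(1)$. By (10), $\mathbb EJ=O(\sqrt T)$. So (b) has probability $o(1)$.

*Rule (c).* Orthogonality of martingale increments and (6) give

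$$\lambda^2\,\mathbb E[\text{number of reads}]=\sum_{\text{candidates}}\operatorname{Var}\pi_{f,\tau}\le k/d.\tag{11}$$

This is also the variance of the total candidate weight. By Chebyshev's inequality, (c) has probability at most $4M^2/d$.

*Rule (d).* Let $\Psi=\sum_{\text{candidates}}z_f\ln(z_f/\gamma)$, which starts below $2k$. A read changes $\Psi$ by

$$\big(1+\ln(z/\gamma)\big)\lambda u+\frac{\lambda^2u^2}{2z}+O(\lambda^3).$$

The first terms sum to a martingale $\mathcal M$. By (6) and (11), $\mathbb E\mathcal M_\tau^2\le(\Lambda+3)^2k/d$. Replacing $u^2$ by one and discarding the cubic terms changes the total by $o_P(1)$.

Including ignored reads, which add $O(1)$ overall, the increment of $\Gamma$ in a masked slot is bounded and has conditional mean

$$s\alpha'\cdot(\text{number of live channels})\le sM.\tag{12}$$

Thus $\Gamma\le sMT+o_P(T)$, and (5) yields

$$\Psi_\tau\le2k+(1-5/M)k\Lambda+\mathcal M_\tau+o_P(1).$$

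Under (d), a weight of at least $(1-2/M)k$ lies on at most $(M+2)m_0$ candidates. Using $z_f\ln(z_f/\gamma)\ge\pi_f\ln(\pi_f/\gamma)$, Jensen's inequality and $\gamma\le2k/n$, we get

$$\Psi_\tau\ge(1-2/M)k\big(\Lambda-\ln(4M+8)\big)\ge2k+(1-3/M)k\Lambda.$$

Up to probability $o(1)$, (d) therefore requires $\mathcal M_\tau\ge k\Lambda/M$. This has probability at most $4M^2/d$.

Together, the four bounds give $\mathbb P(\tau=T)\gtrsim1$. By rule (b), the expected number of masked slots is then $\gtrsim T$.

In each masked slot, at least $Mm_0$ channels are live and at most $3m_0$ others are served. The mean in (12) is thus at least $s(M-1)M/(M+3)$. This proves the first claim. The second follows from (10), (5), $c_0\gtrsim M^{-1/2}$ and $k\Lambda\gtrsim H$. ∎

Put $U^*=2\Lambda/\lambda^2$, so that $kU^*=(1+o(1))\,sMT/(1-5/M)$. Let $\bar U_f=\min\{U_f,U^*\}$.

**Lemma 8:** We have $\mathbb E\sum_f\pi_{f,\tau}\sqrt{\bar U_f}\gtrsim\sqrt{ksMT}$.

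*Proof:* Reserves have $U_f=0$, so we sum over candidates. Each $z_f$ is a martingale, and hence

$$\mathbb E\sum_fz_{f,\tau}U_f=\mathbb E\Gamma\gtrsim kU^*.\tag{13}$$

We bound the losses from replacing $z_f$ by $\pi_f$ and $U_f$ by $\bar U_f$.

A Taylor expansion gives $\mathbb E\ln z_{f,\tau}=\ln(2\gamma)-\lambda^2\mathbb EU_f/2+o(1)$. Since $z_{f,\tau}\ge\gamma$, we get $\lambda^2\mathbb EU_f\le2$. Therefore

$$\gamma\,\mathbb E\sum_fU_f\le kU^*/\Lambda.\tag{14}$$

At each read,

$$\mathbb E(1+\lambda u/z)^{1-1/M}=1-\frac{(1-1/M)\lambda^2}{2Mz^2}+O(\lambda^3).$$

For large $T$, the process $z_f^{1-1/M}\exp\big((1-2/M)\lambda^2U_f/(2M)\big)$ is thus a supermartingale, with $U_f$ read as a running sum. By (6),

$$\mathbb E\Big[z_{f,\tau}\exp\Big(\frac\Lambda{MU^*}\big((1-2/M)U_f-U^*\big)\Big)\Big]\le4\gamma.$$

Using $x_+\le e^x$ and $\Lambda\ge M^2$, we obtain

$$\mathbb E\sum_fz_{f,\tau}\big((1-2/M)U_f-U^*\big)_+\le4kU^*/M.\tag{15}$$

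Now $\bar U_f\ge(1-2/M)U_f-\big((1-2/M)U_f-U^*\big)_+$. Hence (13)–(15) give $\mathbb E\sum_f\pi_{f,\tau}\bar U_f\gtrsim kU^*$. The lemma follows from $\sqrt{\bar U_f}\ge\bar U_f/\sqrt{U^*}$. ∎

### E. Proof of Theorem 2

Write $\Xi_f=\sqrt{U_f}\,\Omega_f$, where the $\Omega_f$ are independent standard normals, independent of $\mathcal H_\tau$. Use auxiliary normals when $U_f=0$.

By (6), dependent rounding gives a set of $kd$ channels with marginals $d\pi_{f,\tau}$. Draw it independently of the $\Omega_f$. Let $S$ consist of its $k$ channels with the largest $\Omega_f$. By symmetry, $\mathbb P(f\in S\mid\mathcal H_\tau)=\pi_{f,\tau}$.

Put $\chi=(1-1/M)\sqrt{2(A-H)/k}$, and let $E$ be the event that $\Omega_f\ge\chi$ for all $f\in S$. The ranks of an i.i.d. continuous sample are independent of its order statistics. Therefore $E$ is independent of $(\mathcal H_\tau,S)$.

Let $v=(2M\delta)^{1/k}/d$, so that $v\le1/d$. Since $d_0\ge2M$, we have $k\ln(1/v)\ge A-H$, and (2) gives $\bar\Phi(\chi)\ge v$. A binomial variable with an integer mean has that mean as a median [22]. Thinning a $\mathrm{Bin}(kd,1/d)$ variable therefore gives

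$$\mathbb P(E)\ge\mathbb P\big(\mathrm{Bin}(kd,v)\ge k\big)\ge\tfrac12(dv)^k=M\delta.$$

Consider

$$Q^*=Q_\tau(S)+c_2\chi\sum_{f\in S}\sqrt{\bar U_f}.$$

This variable is independent of $E$. Its first term is at most $2V+O(1)$ and its second is at most $c_2\chi k\sqrt{U^*}\le1.5V$. Hence $Q^*\le4V$.

On $E\cap\{Q^*>r+V/M\}$, inequality (7) fails. Lemma 6 then gives $\mathbb P(Q^*>r+V/M)\le4/M$, and so

$$\mathbb EQ^*\le r+17V/M.$$

On the other hand, $\mathbb EQ_\tau(S)=\mathbb EY_\tau$. Lemmas 7 and 8 and identity (3) give

$$\mathbb EQ^*\gtrsim\sqrt{2sT}\Big((1+\cos2\phi)\sqrt H+\sin2\phi\,\sqrt{A-H}\Big)=V.$$

Thus $r\ge(1-C_0/M)V$ for an absolute constant $C_0$. Taking $M\ge C_0/\varepsilon$ completes the proof. ∎

### F. Parameter Analysis

The first two statements below are in the limit of Corollary 3.

*1) Impact of the sparsity $s$:* Let $k$ be fixed, $\ln(1/\delta)=o(\ln n)$, and $s=n^{b+o(1)}$ with $0\le b<1$. Then

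$$R_T^*=\big(1+\sqrt{1-b}+o(1)\big)\sqrt{2ksT\ln n}.$$

The leading constant therefore varies continuously with the sparsity exponent.

*2) Impact of the confidence $\delta$:* The term $\ln(1/\delta)$ is not multiplied by $k$. Any vanishing failure probability with $\ln(1/\delta)=o(k\ln(n/k))$ gives the same leading term.

*3) Impact of the horizon $T$:* For fixed $\varepsilon$, the first term of Theorem 1 dominates once $T$ exceeds $n^2/(ks)$ by suitable logarithmic factors. For $T$ within logarithmic factors of $n$, the bound of [5] can be smaller. Our lower bound gives no explicit value of $T_0$.

## V. Related Work

### A. Anti-jamming Communication Without Shared Secrets

Strasser *et al.* [2] introduced UFH. The bandit formulation is due to Wang *et al.* [1], whose analysis builds on György *et al.* [3]. The bound stated in [1] does not display $\delta$. Its proof contains a term $2\sqrt{knT\ln(n/\delta)}$, which is absorbed when $\ln(n/\delta)\le k\ln n$.

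### B. Adversarial Bandits

High-probability bounds for one play go back to Auer *et al.* [13]. For $k$ plays, Audibert, Bubeck and Lugosi [14] obtained pseudo-regret $O(\sqrt{knT})$. High-probability bounds were given by Neu and Bartók [4] and by Vural *et al.* [5]. The latter bound is

$$2\sqrt{knT\ln(n/\delta)}+4\sqrt{knT\ln(n/k)}+k\ln(n/\delta).$$

Gerchinovitz and Lattimore [15] proved a lower bound of order $\sqrt{nT\ln(1/\delta)}$ for one play. Bacchiocchi, Cesari and Colomboni [16] recently obtained minimax rates for $m$-set bandits, with a lower bound that uses an adaptive adversary. These rates have no sparsity parameter.

Sparse outcomes were studied by Kwon and Perchet [6] and by Bubeck, Cohen and Li [7]. Erez and Koren [8] considered sparse contextual semi-bandits. Replacing $n$ by $s$ in the leading term is an idea from this line of work. Our contribution is the sharp formula for the realized regret, jointly in $k$, $s$ and $\delta$.

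### C. Ideas Behind the Lower Bound

Steering a learner toward a target distribution appears in Dani and Hayes [17]. Acting on private information while the observed process looks like noise is central to Kyle's insider model [18]. A hidden state that stays independent of past outputs occurs in posterior matching [19] and in Burke's theorem [20]. Neyman [21] relates the variation of a martingale of probabilities to its entropy. We use these ideas, but none of these theorems.

## VI. Conclusion

We determined the leading constant of the minimax high-probability regret against $s$-sparse adaptive adversaries, for long horizons, small $\delta$ and $k,s=o(n)$. It is the sum of a learning cost and an estimation cost, and one adversary can force both in full. Our argument does not give the constant when $k$ or $s$ is proportional to $n$, when $\delta$ is not small, or when the horizon is short.

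## Appendix A: Proof of Theorem 1

One-step expectations are conditional on the past and on $g_t$. We omit the indices $f,t$ where this causes no confusion.

*Optimism.* Let $0<\beta'\le py$ and $g=1$. The function $-\ln(1-y)/y$ is increasing, so $e^{-\beta'\tilde g}\le1-\beta'/p$ when the channel is selected. Therefore

$$\mathbb Ee^{\beta'(g-\tilde g)}\le e^{\beta'}(1-\beta')\le1.\tag{16}$$

The expectation equals one when $g=0$.

Call a pair $(f,t)$ *high* if $p_{f,t}\ge\beta/\varepsilon$, and *low* otherwise. For high pairs, $py=\beta$. By (1) and (16), the exponential of $\beta\sum(g-\tilde g)$, summed over high pairs with $f\in S$, is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta/3$,

$$\sum_{\text{high pairs},\ f\in S}(g-\tilde g)\le A'/\beta\qquad\text{for all }S.$$

For each $f$ and $j\in\{1,\dots,\ell\}$, apply (16) with $\beta'=\varepsilon2^{-j}$ to the low pairs with $p_{f,t}\ge2^{-j}$. With probability at least $1-\delta/3$, each of these $n\ell$ sums of $g-\tilde g$ is at most $2^jL/\varepsilon$. The index $j$ that defines $B_{f,T}$ covers all low pairs of $f$. On both events,

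$$\sum_{f\in S}X_{f,T}\ge G_S-A'/\beta\qquad\text{for all }S.\tag{17}$$

*One step of the potential.* Let $\Phi_t=\max_{p\in\mathcal P}\sum_f(p_fX_{f,t}+F(p_f))$. Write $x=\tilde g+b$ for a score increment, where $b=B_{f,t}-B_{f,t-1}$. The power series of the logarithm gives

$$p\tilde g\le Z\Big(1+\frac y{2(1-\varepsilon)}\Big)\le(1+\varepsilon)Z.\tag{18}$$

For each channel, $b$ is nonzero at most $\ell$ times, and always $pb\le2L/\varepsilon$. Thus $px\le3L/\varepsilon$.

Let $D_F(q,p)=F(p)+F'(p)(q-p)-F(q)$. First-order optimality of $p_t$ implies

$$\Phi_t-\Phi_{t-1}\le\sum_f\sup_{q>0}\big(qx_f-D_F(q,p_{f,t})\big).$$

We have

$$-F''(q)=\frac1{\eta q(1+q/a)}+\frac c{q^2}.$$

On $[p,(1+\varepsilon)p]$ this is at least $1/\kappa$, where

$$\kappa=(1+\varepsilon)^2\min\{\eta p(1+p/a),\ p^2/c\}.$$

Our choice of $c$ gives $\kappa x\le\varepsilon p$. The concave function inside the supremum therefore has a nonnegative derivative at $p$ and a nonpositive derivative at $(1+\varepsilon)p$. Its maximum lies in that interval and is at most

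$$px+\frac{\kappa x^2}2\le p\tilde g+\frac{\kappa\tilde g^2}2+(1+\varepsilon)pb\le Z+wZ+(1+\varepsilon)pb,$$

where, by (18), we may take

$$w=\frac y{2(1-\varepsilon)}+\frac{(1+\varepsilon)^2\kappa}{2p^2}\le1.$$

Summing over channels and slots gives

$$\Phi_T-\Phi_0\le\widehat G+\sum_{f,t}wZ+3nL\ell/\varepsilon.\tag{19}$$

*Using sparsity.* We have $py\le\beta$ and $1/(1-\varepsilon)\le(1+\varepsilon)^2$. Also $\sum_fg_f(1+p_f/a)\le s+k/a=(1+\varepsilon)s$. Hence, in every slot,

$$\sum_fg_fp_fw_f\le(1+\varepsilon)^5(\beta+\eta)s/2.$$

Apply (1) with $v_f=\varepsilon w_fg_f$, and use $e^{\varepsilon w}-1\le\varepsilon(1+\varepsilon)w$. Markov's inequality gives, with probability at least $1-\delta/3$,

$$\sum_{f,t}wZ\le(1+\varepsilon)^6(\beta+\eta)sT/2+L/\varepsilon.\tag{20}$$

*Comparison with a fixed set.* Put $\vartheta=n/(kT)\le1$. The vector $(1-\vartheta)\mathbf 1_S+\vartheta(k/n)\mathbf 1$ lies in $\mathcal P$. The scores and the barrier terms are nonnegative, and concavity gives $h(q)\ge qh(1)\ge q\ln(1+a)$ on $[0,1]$. By (17) and $\vartheta G_S\le n$,

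$$\Phi_T\ge G_S-n-\frac{A'}\beta+\frac k\eta\ln(1+a).$$

By symmetry and concavity,

$$\Phi_0=nF(k/n)\le\frac k\eta\big(1+\ln(1+an/k)\big)+cn\ln T.$$

Since $(1+an/k)/(1+a)=(n+\varepsilon s)/(k+\varepsilon s)$, combining these bounds with (19) and (20) gives

$$R_T\le\frac{H'}\eta+\frac{A'}\beta+\frac{(1+\varepsilon)^6(\eta+\beta)sT}2+cn\ln T+\frac{3nL\ell}\varepsilon+\frac L\varepsilon+n.$$

The first three terms equal $(1+\varepsilon)^3\sqrt{2sT}(\sqrt{H'}+\sqrt{A'})$. The last four total at most

$$\Big(7\ln2+\tfrac32+\tfrac14+\tfrac14\Big)\frac{nL\ell}{\varepsilon^2}\le\frac{7nL\ell}{\varepsilon^2}.$$

The three events used above hold together with probability at least $1-\delta$. ∎
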